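# Delay Margin of NCSs with Markovian Packet Losses at Fast Sampling: Hold-Input Triples It, and Order-N Linear Actuators Give 2N+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much input delay a networked control system can tolerate in the mean-square sense when control packets are dropped by a two-state Markov channel. The controller may be any causal law with exact state information. The actuator may be any linear time-invariant dropout compensator. Its *order* is the degree of the minimal polynomial of its dynamics during losses, so zero-input has order 0 and hold-input has order 1.

For a plant of spectral radius $a>1$, delay $d$ and actuator order $N$, stabilizability requires $a^{2d}(a-1)^{2N+1}\le C^{N+1}$, where $C$ depends only on the channel. For scalar plants with a positive pole this is sharp up to the value of $C$. Next, sample a stabilizable continuous-time plant of growth rate $\alpha>0$ with period $h\to0$, keeping the transition probabilities and $N$ fixed. The best delay margin of order $N$ is asymptotic to $\frac{2N+1}{2\alpha}\ln\frac1h$. Hold-input attains this rate for $N=1$, and so tolerates asymptotically three times the delay that zero-input does. For a class of plants that includes all those with one unstable pole, the margins are found in closed form up to $o(1)$.

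## 1. Introduction

When a control packet of a networked control system (NCS) is lost, the actuator must still apply something. The two standard choices are zero-input and hold-input. Schenato [2] compared them without delay and found that neither dominates in quadratic cost. Zacchia Lun et al. [3] studied a scaled hold over finite-state Markov channels. Actuators with more memory include packetized predictive buffers [4] and predictive outage compensators [5].

Losses and delay together impose a hard limit, because the error caused by a loss grows until the controller can respond. Zhang et al. [6] characterized stabilizability under input delay and white multiplicative noise. For a scalar plant with pole $a$, zero-input and independent losses, Tan et al. [7] obtained the critical loss rate $1/(a^{2d+2}-a^{2d}+1)$. Sampling-period bounds for scalar and decoupled plants follow from this formula [8]. Qi et al. [9] and Li et al. [10] derived limits involving poles, zeros and delays for channels with independent random gains or independent random impulse responses.

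Li, Li and Zhang [1] treated hold-input with input delay and Markovian losses. Their stabilizability condition is stated through coupled Riccati-type equations, and their motivation is that holding is usually the better strategy. The equations do not show how large a delay can be tolerated, how much holding gains, or whether another actuator would gain more.

This paper answers these questions for linear time-invariant actuators and two-state Markov losses. First, we prove a dimension-free inequality between instability, delay and actuator order, and show that it is sharp for scalar plants up to a constant per unit of order. Second, we show that at fast sampling the delay margins of zero-input, hold-input and the best actuator of order $N$ are in the ratio $1:3:(2N+1)$. This holds for every stabilizable, exponentially unstable plant, with any number of inputs. Finally, under a spectral assumption that covers plants with one unstable pole, we compute the margins up to $o(1)$. We are not aware of an earlier result giving the factor three, or a delay limit valid for all actuators of a given order.

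The main new step is the converse. During a burst of losses the actuator obeys a recurrence of order $N$, so the part of the control signal that violates this recurrence enters the loop as noise. We combine this with a minimum-energy bound of the kind used in [9, 11]. The constructions use predictor feedback [12] and a martingale–coboundary decomposition in the style of Gordin [13].

Section 2 formulates the problem, Section 3 states the results, Section 4 gives an example and Section 5 concludes. The proofs are in the Appendices.

*Notation.* For a sequence $f$, $(Sf)_k=f_{k+1}$ and $\nabla=I-S^{-1}$. Convolution is written $*$. For a matrix sequence $W$, $|W|_1=\sum_i\|W_i\|$ and $|W|_2^2=\sum_i\|W_i\|^2$. Left eigenvectors are rows. $\mathcal P_n$ is the set of real polynomials of degree $n$ with leading coefficient $1/n!$.

## 2. Problem Statement and Preliminaries

Let $\theta_k\in\{0,1\}$, $k\in\mathbb Z$, be a stationary Markov chain, where $\theta_k=1$ means delivery. Write
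$$p=\mathrm P(\theta_k=0\mid\theta_{k-1}=1),\qquad q=\mathrm P(\theta_k=1\mid\theta_{k-1}=0),\qquad 0<p,q<1,$$
$$b=1-q,\qquad \rho=1-p-q,\qquad \pi=\frac q{p+q}.$$
Let $\mathcal F_k=\sigma(\theta_j:j\le k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Then $\mathbb E_{k-j}\theta_k=\pi+\rho^j(\theta_{k-j}-\pi)$.

The plant and the actuator are
$$x_{k+1}=Ax_k+Bu^a_k, \tag{1}$$
$$u^a_k=\Gamma_{\theta_k}s_k+\theta_kH^au_k,\qquad s_{k+1}=D_{\theta_k}s_k+\theta_kH^su_k. \tag{2}$$
The packet $u_k$ is sent at time $k-d$ and is due at time $k$. It may be any $\mathcal F_{k-d-1}$-measurable vector. The initial data $x_0,s_0,u_0,\dots,u_{d-1}$ are deterministic. The dimensions of $s_k$ and $u_k$ are finite but arbitrary. The real matrices in (2) may depend on the plant, the channel and the delay, and the actuator need not be stable.

**Definition 1.** The *order* of (2) is the degree of the minimal polynomial of $D_0$. It is $0$ if there is no state $s$.

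**Definition 2.** System (1)–(2) is *stabilizable* if for all initial data some choice of $u_k$, $k\ge d$, gives
$$\sum_{k\ge0}\mathbb E\big(|x_k|^2+|s_k|^2+|u_k|^2\big)<\infty .$$

**Remark 1.** Zero-input, $u_k^a=\theta_ku_k$, has order 0. Hold-input, $u^a_k=s_{k+1}=\theta_ku_k+(1-\theta_k)s_k$, has order 1. It is the jump system (4) of [1], with $u_k=u^c_{k-d}$. The scaled hold $u^a_k=\theta_ku_k+(1-\theta_k)\phi u^a_{k-1}$ with scalar $\phi$ has order 1. A buffer of $N$ future inputs has order $N$. The order never exceeds $\dim s$.

**Remark 2.** With state $(x_k,s_k,u_k,\dots,u_{k+d-1})$, the system is a delay-free jump system. Finite costs bound its Riccati iteration, and the limit supplies an exponentially stabilizing mode-dependent linear feedback, as in [14]. So Definition 2 is the usual mean-square notion.

The burst length $J$ that follows a delivery has the law
$$\mathrm P(J=0)=1-p,\qquad \mathrm P(J=j)=pqb^{j-1}\quad(j\ge1).$$
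We also use the weights
$$\omega_0=\pi p(1-p),\qquad \omega_j=\pi pqb^j\quad(j\ge1). \tag{3}$$
Their sum is the variance of $\theta_k-\mathbb E_{k-1}\theta_k$, which is at most $1/4$.

**Problem 1.** Find the largest delay for which (1)–(2) is stabilizable under zero-input, under hold-input, and under the best actuator of order at most $N$.

## 3. Main Results

### 3.1 Fixed Sampling Period

**Theorem 1.** There is a constant $C_*>1$, depending only on $p$ and $q$, such that the following hold for all $d\ge0$ and $N\ge0$.

(i) Let $A$ have spectral radius $a>1$. If (1)–(2) is stabilizable with an actuator of order at most $N$, then
$$a^{2d}(a-1)^{2N+1}\le C_*^{\,N+1}. \tag{4}$$

(ii) The scalar plant $x_{k+1}=ax_k+u^a_k$, $a>1$, is stabilizable with an actuator of order $N$ whenever
$$a^{2d}(a-1)^{2N+1}\le C_*^{-(N+1)}. \tag{5}$$
Zero-input suffices for $N=0$, and hold-input suffices for $N=1$.

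*Proof.* See Appendix A.

**Remark 3.** By (4), for a fixed plant with $a>1$ the order must grow at least linearly with the delay. Larger packets and nonlinear controllers do not change this. By (5), linear growth is also enough for scalar plants with $0<a-1<C_*^{-1/2}$.

All sufficiency statements use the following design. The controller computes a *plan* $v_k$, which is the input it would like the plant to receive. Put $w_{-1}=x_0$, $w_k=x_{k+1}-Ax_k-Bv_k$ for $k\ge0$, and $w_k=0$ for $k<-1$. Set
$$v_k=-\sum_{i\ge0}K_iA^dw_{k-d-1-i},\qquad\text{where}\quad \sum_{i\ge0}A^{-i-1}BK_i=I. \tag{6}$$
This law is linear and needs no acknowledgements.

For *hold-input*, take $N=1$, send $u_k=v_k+\mu\nabla v_k$ with $\mu=p/(q(p+q))$, and define
$$Q(j)=\binom{j+1}2-\mu(j+1). \tag{7}$$
Since $\mathbb E\binom{J+1}2=p/q^2$ and $\mathbb E(J+1)=1/\pi$, we have $\mathbb EQ(J)=0$.

For the *extrapolating actuator* of order $N$, send $u_k=(v_k,\nabla v_k,\dots,\nabla^Nv_k)$. Its state is $s=(s^0,\dots,s^{N-1})$. Put $s^N=0$ and $(Ds)^i=\sum_{j\ge i}s^j$. The actuator is
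$$\begin{aligned}
\theta_k=0:&\quad u^a_k=s^0_k, && s_{k+1}=Ds_k,\\
\theta_k=1:&\quad u^a_k=v_k+\sum_{i=0}^N\gamma_i(\nabla^iv_k-s^i_k), && s_{k+1}=D(v_k,\dots,\nabla^{N-1}v_k).
\end{aligned} \tag{8}$$
The scalar gains $\gamma_i$ are encoded by
$$Q(j)=\binom{j+N}{N+1}-\sum_{i=0}^N\gamma_i\binom{j+N-i}{N-i}, \tag{9}$$
which can be any element of $\mathcal P_{N+1}$. We always require $\mathbb EQ(J)=0$. For $N=0$, (8) is zero-input with packet $v_k/\pi$.

### 3.2 Fast Sampling

Let (1) be obtained from $\dot x=Fx+Gu^a$ with period $h$, so that $A=e^{Fh}$ and $B=\int_0^he^{Ft}G\,dt$. The probabilities $p,q$ are per packet and do not depend on $h$.

**Assumption 1.** $(F,G)$ is stabilizable, and $\alpha=\max\operatorname{Re}\operatorname{spec}F>0$.

Let $\tau_Z(h)$, $\tau_H(h)$ and $\tau_N(h)$ be the supremum of the physical delays $dh$ for which the system is stabilizable, using respectively zero-input, hold-input, and any actuator of order at most $N$. Let $\nu$ be the size of the largest Jordan block of $F$ among eigenvalues of real part $\alpha$.

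**Theorem 2.** Under Assumption 1, for each fixed $N$ there is a constant $C$ such that, for all small $h$,
$$-2(\nu-1)\ln\ln\tfrac1h-C\ \le\ 2\alpha\,\tau_N(h)-(2N+1)\ln\tfrac1h\ \le\ C. \tag{10}$$
The same bounds hold for $\tau_Z$ with $N=0$ and for $\tau_H$ with $N=1$. In particular,
$$\lim_{h\to0}\frac{\tau_H(h)}{\tau_Z(h)}=3,\qquad \lim_{h\to0}\frac{\tau_N(h)}{\tau_Z(h)}=2N+1 .$$

*Proof.* See Appendix B.

**Remark 4.** The limits depend on neither the plant nor the channel. To first order, no actuator of order one beats the plain hold, even one tuned to the plant and the delay. Equivalently, the packet rate needed for a long delay $\tau$ is $e^{(2\alpha+o(1))\tau}$ under zero-input and the cube root of this under hold-input.

The bounded terms in (10) can be identified under one more condition.

**Assumption 2.** $\alpha$ is a simple eigenvalue of $F$, with left eigenvector $\zeta$, and all other eigenvalues have smaller real part. No other eigenvalue in the open right half-plane has a left eigenvector $\tilde\zeta$ with $\tilde\zeta G$ a multiple of $\zeta G$.

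Assumption 2 holds whenever $F$ has exactly one eigenvalue in the open right half-plane, counted with multiplicity. Eigenvalues on the imaginary axis are allowed. With two or more inputs, its second sentence holds for generic $G$. Define
$$\sigma_N^2=\frac{\pi p}{q^2}\Big(\frac b{q^2}\Big)^N\frac{1-p-\rho b^{N+1}}{1-p-\rho b^N},\qquad
\sigma_H^2=\frac{\pi p}{q^2}\Big[\frac b{q^2}+\Big(\frac bq+\frac1{p+q}\Big)^2+\frac\rho{(p+q)^2}\Big]. \tag{11}$$

**Theorem 3.** Under Assumptions 1 and 2, for each fixed $N$ and as $h\to0$,
$$2\alpha\,\tau_N(h)=(2N+1)\ln\frac1{\alpha h}-\ln(2\sigma_N^2)+o(1), \tag{12}$$
$$2\alpha\,\tau_H(h)=3\ln\frac1{\alpha h}-\ln(2\sigma_H^2)+o(1). \tag{13}$$
Formula (12) with $N=0$ also holds for $\tau_Z$. The margin (12) is attained by the actuator (8), with gains that depend only on $p$, $q$ and $N$.

*Proof.* See Appendix C.

**Remark 5.** For independent losses, $q=1-p$, and (11) becomes
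$$\sigma_N^2=\frac{p^{N+1}}{(1-p)^{2N+1}},\qquad \sigma_H^2=\frac{p(1+p)}{(1-p)^3}.$$
The case $N=0$ agrees with the exact scalar formula of [7].

## 4. Numerical Example

Take the channel used in [1], namely $p=0.3$ and $q=0.1$. Take the linearized inverted pendulum $\ddot y=\alpha^2y+u^a$, which satisfies Assumptions 1 and 2. The table lists the values of $\alpha\tau$ given by (12) and (13) with the $o(1)$ terms dropped. They are evaluations of the limit formulas, not simulations.

| Actuator | $\sigma^2$ | $\alpha h=10^{-3}$ | $\alpha h=10^{-4}$ |
|---|---|---|---|
| Zero-input | 12 | 1.86 | 3.02 |
| Hold-input | 1695 | 6.30 | 9.75 |
| Best of order 1 | 902.8 | 6.61 | 10.07 |
| Best of order 2 | $7.45\times10^4$ | 11.31 | 17.07 |

Each tenfold increase of the packet rate adds $1.15/\alpha$ to the zero-input margin and $3.45/\alpha$ to the hold-input margin. In the limit, hold-input falls short of the best actuator of order one by only $0.31/\alpha$.

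## 5. Conclusion

Over a two-state Markov channel, the order of a linear time-invariant actuator limits the tolerable delay through (4). At fast sampling, hold-input triples the margin of zero-input, and each further unit of order adds twice the zero-input margin. We make no claim about nonlinear or time-varying actuators, or about channels with more than two states. Without Assumption 2 the bounded term in (10) is not identified, and for $\nu>1$ a gap of order $\ln\ln(1/h)$ remains.

## Appendix A. Proof of Theorem 1

In this appendix $C$ denotes constants that depend only on $p$ and $q$.

### A.1 Necessity

Suppose the system is stabilizable, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$. Take $s_0=0$. On the event $\theta_0=\dots=\theta_{k-1}=0$, which has probability $(1-\pi)b^{k-1}$, we have $x_k=A^kx_0$. Hence
$$|\lambda|<b^{-1/2}. \tag{A.1}$$

Fix $1\le\beta<|\lambda|$ and put $\kappa=|\lambda|/\beta$. For a polynomial $\Psi(z)=\psi\prod_i(z-z_i)$, define
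$$\Psi^\sharp(z)=\psi\prod_{|z_i|\le\beta}\beta\Big(1-\frac{z_i}z\Big)\prod_{|z_i|>\beta}\Big(\bar z_i-\frac{\beta^2}z\Big),$$
$$M(\Psi)=|\Psi^\sharp(\lambda)|,\qquad \mathfrak m(\Psi)=|\psi|\prod_i\max(1,|z_i|).$$
Then $\Psi^\sharp$ is a polynomial in $1/z$, and $|\Psi^\sharp|=|\Psi|$ on $|z|=\beta$. Both $M$ and $\mathfrak m$ are multiplicative, and $M(z)=\beta$. For a linear factor,
$$M(z-z_i)\ge\max(1,|z_i|)(1-\kappa^{-1}),\qquad M(z-z_i)\ge|\lambda-z_i|/\kappa. \tag{A.2}$$
The first bound is the triangle inequality. The second is an equality if $|z_i|\le\beta$. Otherwise it follows from
$$|\bar z_i\lambda-\beta^2|^2-\beta^2|\lambda-z_i|^2=(|z_i|^2-\beta^2)(|\lambda|^2-\beta^2).$$

If $\deg\Psi\le n$ and $0<\delta\le1$, there is $\beta\in[1,1+\delta]$ with
$$\min_{|z|=\beta}|\Psi(z)|\ge\mathfrak m(\Psi)(\delta/16)^n. \tag{A.3}$$
Indeed, a root with $|z_i|>4$ contributes at least $|z_i|/2$. For the $n'$ other roots, Chebyshev's bound for monic polynomials on an interval gives a $\beta$ with $\prod|\beta-|z_i||\ge(\delta/4)^{n'}$.

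For $\Phi(z)=\sum_j\varphi_jz^j$, put $[\Phi]^2=\sum_j\beta^{2j}|\varphi_j|^2/\omega_j$. By the Cauchy–Schwarz inequality, $|\Phi(z)|\le[\Phi]$ for $|z|\le\beta$.

**Lemma 1.** Suppose the system is stabilizable and $d\ge3$. Put $L=\lfloor d/3\rfloor$ and let $\deg\Phi\le L$. Assume one of the following:

- (a) $\Phi(D_0)=0$, and $\Psi=z\Phi$;
- (b) the actuator is hold-input, and $\Psi=z\Phi-\Phi(1)\dfrac{\lambda-\rho z}{\lambda-\rho}$.

Suppose $\Psi$ has no zero on $|z|=\beta$, and put $\eta=|\rho|^L[\Phi]/\min_{|z|=\beta}|\Psi|$. There is $\eta_0\in(0,1)$, depending only on $p$ and $q$, such that $\eta\le\eta_0$ implies
$$M(\Psi)\,\kappa^d(\kappa^2-1)^{1/2}\le(1+C\eta)\,\beta\pi\,(1-\rho\kappa^{-2})\,[\Phi]. \tag{A.4}$$

*Proof.* Use the norm $\|f\|^2=\sum_{k\in\mathbb Z}\beta^{-2k}\mathbb E|f_k|^2$. The operator $S/\beta$ is unitary for it. So a polynomial in $S^{\pm1}$ is bounded above and below by its extreme moduli on $|z|=\beta$. On this circle $|\Psi|\le C[\Phi]$ by (A.1), and hence $|\rho|^L\le C\eta$.

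*Step 1: a scalar unstable mode.* Let $\zeta A=\lambda\zeta$ with $\zeta\ne0$, and let $P_{ij}$ be the transition probabilities of $\theta$. For a scalar $\gamma$ and rows $\ell_0,\ell_1$, put $c_j=\gamma\zeta B\Gamma_j+\ell_jD_j$. The conditions
$$P_{i0}c_0+P_{i1}c_1=\lambda\ell_i,\qquad i=0,1,$$
are $2\dim s$ homogeneous equations in $2\dim s+1$ unknowns. Fix a nonzero solution and set
$$y_k=\gamma\zeta x_k+\ell_{\theta_{k-1}}s_k,\qquad v_k=(\gamma\zeta BH^a+\ell_1H^s)u_k,$$
$$c=c_1-c_0,\qquad \varepsilon_k=\theta_k-\mathbb E_{k-1}\theta_k.$$
Then
$$y_{k+1}=\lambda y_k+\theta_kv_k+\varepsilon_k\,cs_k. \tag{A.5}$$
Choose $u_0=\dots=u_{d-1}=0$, and choose $x_0,s_0$ so that $y_0$ is not almost surely zero. Take a control with finite cost, and put $v_k=0$ for $k<0$.

In case (b), take $\gamma=1$ and $s_0=0$. The solution is $c_1=0$, $c_0=\lambda\zeta B/(\lambda-b)$, $\ell_0=bc_0/\lambda$ and $\ell_1=pc_0/\lambda$. It gives $v_k=(1-\rho/\lambda)c_0u_k$, and so
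$$cs_k=-\frac{\lambda}{\lambda-\rho}\,v_{k-1}\quad\text{on }\{\theta_{k-1}=1\}. \tag{A.6}$$

Return to the general case. Put $\bar v_k=(\mathbb E_{k-d-1}\theta_k)v_k$, so that $\|\bar v-\pi v\|\le|\rho|^{d+1}\|v\|$. We have
$$\theta_k=\mathbb E_{k-d-1}\theta_k+\sum_{i=0}^d\rho^i\varepsilon_{k-i}.$$
Multiply (A.5) by $\lambda^{-k}$ and sum over $k$. This gives
$$\sum_{k\ge0}\lambda^{-k}(\bar v_k+m_k)=-\lambda y_0,\qquad m_k=\varepsilon_k\Big(cs_k+\sum_{i=0}^d(\rho/\lambda)^iv_{k+i}\Big), \tag{A.7}$$
where we set $m_k=0$ for $k<0$. The bracket is $\mathcal F_{k-1}$-measurable, so $m$ is a martingale difference sequence. Also $v\ne0$, since otherwise conditioning (A.7) on $\mathcal F_{-1}$ would give $y_0=0$.

Put
$$R(z)=\sum_{i<L}(\rho z/\lambda)^i,\qquad f=R(S)v,\qquad Y=\|\Psi(S)f\|.$$
On $|z|=\beta$, $|R|$ lies between $(1-|\rho|)/2$ and $1/(1-|\rho|)$. Therefore
$$Y>0,\qquad |\rho|^L[\Phi]\,\|v\|\le C\eta Y. \tag{A.8}$$
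All roots of $R$ lie outside this circle. So, up to a factor of modulus one, $R^\sharp(z)=\sum_{i<L}(\rho\beta^2/(\bar\lambda z))^i$. Thus
$$M(R)=\frac{1-(\rho\kappa^{-2})^L}{1-\rho\kappa^{-2}}. \tag{A.9}$$

*Step 2: noise forces control energy.* Put $\Xi=\Psi R$ and $g=\Xi^\sharp(S)\bar v$. Since $\Xi^\sharp(S)$ is causal, $g_k$ is $\mathcal F_{k-d-1}$-measurable. Moreover,
$$\sum_k\lambda^{-k}g_k=\Xi^\sharp(\lambda)\sum_k\lambda^{-k}\bar v_k.$$
For $t\ge0$, apply $\Pi_t=\mathbb E_t-\mathbb E_{t-1}$ to (A.7). We obtain
$$\Xi^\sharp(\lambda)\,m_t=-\sum_{k>t+d}\lambda^{t-k}\,\Pi_tg_k .$$
By the Cauchy–Schwarz inequality,
$$M(\Xi)^2\beta^{-2t}\,\mathbb E|m_t|^2\le\frac{\kappa^{-2d}}{\kappa^2-1}\sum_k\beta^{-2k}\,\mathbb E|\Pi_tg_k|^2 .$$
Sum over $t$, and use the orthogonality of the projections $\Pi_t$ and (A.8):
$$M(\Psi)M(R)\,\kappa^d(\kappa^2-1)^{1/2}\|m\|\le\|g\|=\|\Xi(S)\bar v\|\le(\pi+C\eta)Y. \tag{A.10}$$

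*Step 3: bursts force noise.* Put $m'_k=\varepsilon_k(cs_k+f_k)$ for $k\ge0$, and $m'_k=0$ otherwise. Then $\|m-m'\|\le C|\rho|^L\|v\|$.

For $k\ge0$ and $0\le j\le L$, consider the event
$$\Omega_{k,j}=\{\theta_{k-1}=1,\ \theta_k=\dots=\theta_{k+j-1}=0\}.$$
Events with the same value of $k+j$ are disjoint. On $\Omega_{k,j}$ we have
$$m'_{k+j}=\varepsilon_{k+j}a_{k,j},\qquad a_{k,j}=cD_0^js_k+f_{k+j}.$$
The variable $a_{k,j}$ is $\mathcal F_{k-1}$-measurable, because $2L\le d$. By (3),
$$\mathbb E_{k-1}[1_{\Omega_{k,j}}\varepsilon_{k+j}^2]=\theta_{k-1}\omega_j/\pi.$$
Consequently
$$\begin{aligned}
\pi\|m'\|^2&\ge\sum_{k\ge0}\beta^{-2k}\,\mathbb E\Big[\theta_{k-1}\sum_{j\le L}\beta^{-2j}\omega_j|a_{k,j}|^2\Big]\\
&\ge[\Phi]^{-2}\sum_{k\ge0}\beta^{-2k}\,\mathbb E\Big[\theta_{k-1}\Big|\sum_j\varphi_ja_{k,j}\Big|^2\Big].
\end{aligned}$$

On $\{\theta_{k-1}=1\}$,
$$\sum_j\varphi_ja_{k,j}=c\,\Phi(D_0)s_k+(\Phi(S)f)_k=(\Psi(S)f)_{k-1}+r_k .$$
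In case (a), $r=0$. In case (b), use (A.6) and the identity
$$v_{k-1}=f_{k-1}-(\rho/\lambda)f_k+(\rho/\lambda)^Lv_{k-1+L}$$
to get $\|r\|\le C|\rho|^L[\Phi]\|v\|$.

The variable $(\Psi(S)f)_{k-1}$ involves only those $v_i$ with $i\le k+2L-1$. It therefore vanishes for $k<0$, and it is $\mathcal F_{k-1-L}$-measurable. Since $\mathbb E_{k-1-L}\theta_{k-1}\ge\pi-|\rho|^L$, we get
$$\sqrt\pi\,[\Phi]\,\|m'\|\ge(\pi-|\rho|^L)^{1/2}\,Y/\beta-\|r\|.$$
With (A.8), this gives $[\Phi]\,\|m\|\ge(1-C\eta)Y/\beta$. Insert this and (A.9) into (A.10), and divide by $Y$. ∎

*Proof of Theorem 1(i).* Take $|\lambda|=a$, and let $K$ be a large constant depending only on $p$ and $q$. If $d(a-1)\le K(N+1)$, then $a^{2d}\le e^{2K(N+1)}$, and (4) follows from (A.1).

Otherwise put $\delta=(N+1)/d$, so that $\delta<(a-1)/K<b^{-1/2}/K$. For large $K$ we have $\delta\le\min\{(a-1)/2,\,1/6\}$, and hence $L\ge d/4\ge N$.

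Let $\Phi$ be the minimal polynomial of $D_0$, scaled so that $\mathfrak m(\Phi)=1$. Take $\Phi=1$ if there is no state. The moduli of its coefficients sum to at most $2^N$. Choose $\beta\in[1,1+\delta]$ by (A.3) applied to $\Phi$. Then $[\Phi]\le C^{N+1}$, and
$$\eta\le\big(16\,C\,\delta^{-1}|\rho|^{1/(4\delta)}\big)^{N+1}\le\eta_0$$
if $K$ is large enough. So Lemma 1(a) applies. Finally,
$$a^d\le e^{N+1}\kappa^d,\qquad \kappa^2-1\ge1-\kappa^{-1}\ge\tfrac12\sqrt b\,(a-1),\qquad M(z\Phi)\ge(1-\kappa^{-1})^N.$$
Substituting these into (A.4) gives (4). ∎

### A.2 Sufficiency

Now use the unweighted norm $\|f\|^2=\sum_k\mathbb E|f_k|^2$. Let $\mathcal H$ be the Hilbert space of square-summable sequences $\xi$ such that $\xi_k$ is $\mathcal F_{k-d-1}$-measurable and $\xi_k=0$ for $k<d$. Put $J_t=\min\{j\ge0:\theta_{t+j}=1\}$.

**Lemma 2.** For both actuators of Section 3.1, put $\xi=\nabla^Nv$. Then $u^a-v=\mathcal E\xi+e^0$, where $\mathcal E$ is linear and causal, and $e^0$ is a square-summable response to the initial data. For $\xi\in\mathcal H$,
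$$\mathcal E\xi=m+\nabla\psi+r,\qquad m_t=-\theta_tQ(J_{t+1})\,\xi_t, \tag{A.11}$$
where $\mathbb E[m_tm_{t'}^\top]=0$ for $t\ne t'$, and
$$\|m\|\le c\|\xi\|,\qquad \|\psi\|\le c\|\xi\|,\qquad \|r\|\le c\|\nabla\xi\|.$$
The constant $c$ does not depend on $d$ or on the plant. For hold-input, and for (8) with $\gamma_i=0$ for $i<N$, we have $c\le C^{N+1}$.

*Proof.* In both actuators $D_1=0$, and $D_0^j$ grows at most polynomially. Bursts have geometric tails, so the response to the initial data is square summable. We may therefore take the initial data to be zero. We first show that
$$(\mathcal E\xi)_k=\sum_{l\ge0}g_{k,l}\,\xi_{k-l}$$
with explicit scalar weights $g_{k,l}$.

For (8), let $n_i(l)$ be the coefficient of $x^l$ in $(1-x)^{-i}$. The vector $\tilde s_k=(\nabla^iv_k-s^i_k)_{i<N}$ satisfies
$$\tilde s_{k+1}=(1-\theta_k)D\tilde s_k+(\xi_{k+1},\dots,\xi_{k+1}).$$
Hence, for $0\le i\le N$,
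$$\nabla^iv_k-s_k^i=\sum_{l\ge0}1\{\theta_{k-l}=\dots=\theta_{k-1}=0\}\,n_{N-i}(l)\,\xi_{k-l}. \tag{A.12}$$
So $g_{k,l}$ is this indicator times $-n_N(l)$ if $\theta_k=0$, and times $\sum_i\gamma_in_{N-i}(l)$ if $\theta_k=1$.

For hold-input,
$$g_{k,l}=-1\{\theta_{k-l}=\dots=\theta_k=0\}+\mu\,1\{\theta_{k-l}=1,\ \theta_{k-l+1}=\dots=\theta_k=0\}.$$

Put $X^l_t=g_{t+l,l}\,\xi_t$. The weight $g_{t+l,l}$ vanishes unless $l$ prescribed consecutive packets, none earlier than $t$, are lost. Given $\mathcal F_{t-1}$, this has probability at most $b^{l-1}$. So
$$\|X^l\|\le b^{(l-1)/2}\sup|g_{\cdot,l}|\,\|\xi\|,$$
and $\sup|g_{\cdot,l}|$ grows at most polynomially in $l$. Now
$$\mathcal E\xi=\sum_lS^{-l}X^l=\sum_lX^l-\nabla\sum_l\sum_{i<l}S^{-i}X^l ,$$
and the last double sum has norm at most a constant times $\|\xi\|$.

It remains to treat $\sum_lX^l_t=f_t\xi_t$, where $f_t=\sum_lg_{t+l,l}$. For (8),
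$$f_t=-\sum_{l<J_t}n_N(l)+\sum_i\gamma_in_{N-i}(J_t).$$
This equals $Q(J_t-1)-Q(J_t)$ if $J_t\ge1$, and $-Q(0)$ if $J_t=0$. For hold-input,
$$f_t=-J_t+\mu\theta_t(1+J_{t+1}).$$
In both cases,
$$f_t=U(J_{t+1})-U(J_t)-\theta_tQ(J_{t+1}),$$
with $U=Q$ for (8) and $U(j)=\binom{j+1}2$ for hold-input. Therefore
$$f_t\xi_t=m_t+\nabla\big(U(J_{t+1})\xi_t\big)-U(J_t)\nabla\xi_t .$$
Since $\mathrm P(J_t=j\mid\mathcal F_{t-1})\le b^{j-1}$, this proves (A.11) and the norm bounds.

For $t<t'$, the variable $\theta_{t'}m_t$ is $\mathcal F_{t'}$-measurable, and
$$\mathbb E_{t'}[\theta_{t'}Q(J_{t'+1})]=\theta_{t'}\,\mathbb EQ(J)=0.$$
This proves orthogonality.

For the last claim, note that $\gamma_N=\mathbb E\binom{J+N}{N+1}$ when the other gains vanish. Then use $n_i(l)\le(1-x)^{-i}x^{-l}$ with $x=b^{1/4}$ in each of the bounds above. ∎

By Lemma 2, every summable matrix sequence $W$ satisfies
$$\|W*\mathcal E\xi\|\le|W|_2\|m\|+c|\nabla W|_1\|\xi\|+c|W|_1\|\nabla\xi\|. \tag{A.13}$$
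Put $T_i=K_iA^dB$, and define on $\mathcal H$ the loop operator
$$\mathcal L\xi=-S^{-d-1}(\nabla^NT)*\mathcal E\xi .$$

**Lemma 3.** Let $K$ be finitely supported, or let $K$ be summable and the plant be scalar with $a>1$. If $\mathcal L$ is a strict contraction in some equivalent norm, then (6) stabilizes the system. This is the case if, for some $h\in(0,1]$ and $X<1/(4c)$,
$$|\nabla^{N+i}T|_2\le Xh^i\quad(i=0,1),\qquad |\nabla^{N+i}T|_1\le Xh^{i-1/2}\quad(i=0,1,2). \tag{A.14}$$

*Proof.* For $k\ge0$ we have $w_k=B(u_k^a-v_k)$. So the closed loop is $\xi=\xi^0+\mathcal L\xi$, where $\xi^0\in\mathcal H$ is determined by the initial data. The Neumann series gives a solution in $\mathcal H$. Since $\mathcal L$ is strictly causal, this solution is the actual trajectory.

Hence $w$, $v$, $u$ and $u^a$ are square summable. So is $s$, by (A.12) or by $s_{k+1}=u^a_k$. The impulse response from $w_{k-1}$ to $x_{k+j}$ is $A^j$ for $j\le d$. For $j>d$, by (6), it is
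$$\sum_{i\ge j-d}A^{j-d-i-1}BK_iA^d.$$
This response is summable, so $x$ is square summable.

Finally, put $\|\xi\|_h=\|\xi\|+h^{-1/2}\|\nabla\xi\|$. By (A.13) and (A.14),
$$\|\nabla^i\mathcal L\xi\|\le2cXh^i\|\xi\|_h,\qquad i=0,1. \tag{A.15}$$
Thus $\|\mathcal L\xi\|_h\le4cX\|\xi\|_h$. ∎

*Proof of Theorem 1(ii).* Condition (5) implies that $h=a-1\le1$. Let $Z_i=a^{-i}$ for $i\ge0$. Let $K$ be $a(1-a^{-2})^{N+2}$ times the $(N+2)$-fold convolution of $Z$. Then $\sum_ia^{-i-1}K_i=1$. We have
$$|\nabla Z|_1=2,\qquad |Z|_1\le2/h,\qquad |Z|_2\le2h^{-1/2},\qquad 1-a^{-2}\le2h.$$
By Young's inequality, (A.14) holds with $X=2\cdot4^{N+2}a^dh^{N+1/2}$. Use an actuator from Lemma 2 with $c\le C^{N+1}$. If $C_*$ is large enough, (5) gives $4cX<1$. ∎

## Appendix B. Proof of Theorem 2

From here on, constants may also depend on $F$, $G$ and $N$.

The upper bound in (10) is (4) with $a=e^{\alpha h}$. It applies to $\tau_Z$ and $\tau_H$ because $\tau_Z\le\tau_0$ and $\tau_H\le\tau_1$.

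For the lower bound, discard the block of $F$ whose spectrum is in the open left half-plane. Its state is square summable whenever $u^a$ is. We may thus assume that $(F,G)$ is controllable. Then $k\mapsto\int_0^\infty e^{-Ft}Gk(t)\,dt$ maps the smooth functions with compact support in $(0,\infty)$ onto the state space. Choose a matrix function $\mathcal K$ of this kind with
$$\int_0^\infty e^{-Ft}G\mathcal K(t)\,dt=I. \tag{B.1}$$
Put
$$V_h=\sum_{i\ge0}A^{-i-1}B\mathcal K(ih)=I+O(h),\qquad K_i=\mathcal K(ih)V_h^{-1}.$$
Then the constraint in (6) holds. With $\tau=dh$,
$$T_i=\mathcal K(ih)V_h^{-1}e^{F\tau}B.$$

There are $O(1/h)$ nonzero terms, $\|B\|=O(h)$, and $\nabla^j\mathcal K(ih)=O(h^j)$ uniformly in $i$. Hence (A.14) holds with
$$X=C\|e^{F\tau}\|h^{N+1/2}\le C'(1+\tau)^{\nu-1}e^{\alpha\tau}h^{N+1/2}.$$
For a sufficiently large constant $C''$, we therefore have $X<1/(4c)$ whenever
$$2\alpha\tau\le(2N+1)\ln\tfrac1h-2(\nu-1)\ln\ln\tfrac1h-C''.$$
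Lemma 3 now gives the lower bound. It applies to (8), to zero-input and to hold-input. ∎

## Appendix C. Proof of Theorem 3

### C.1 The constants

**Lemma 4.** The constants in (11) satisfy
$$q^2\sigma_N^2=\min_{P\in\mathcal P_N}\sum_j\omega_jP(j)^2,\qquad q^2\sigma_H^2=\sum_j\omega_j\Big(j+\frac1{p+q}\Big)^2. \tag{C.1}$$
Some $Q\in\mathcal P_{N+1}$ with $\mathbb EQ(J)=0$ has $\pi\mathbb EQ(J)^2=\sigma_N^2$. The polynomial (7) has $\pi\mathbb EQ(J)^2=\sigma_H^2$.

*Proof.* We have $\omega_j=\pi p\,(qb^j+\rho1_{j=0})$. The law $qb^j$ has mean $b/q$ and variance $b/q^2$, which gives the second identity in (C.1).

The orthonormal polynomials for this law are the Gottlieb polynomials [15],
$$\phi_n(j)=b^{n/2}\sum_i\binom ni\binom ji(-q/b)^i .$$
Write $P=\sum_{n\le N}a_n\phi_n$. The condition $P\in\mathcal P_N$ fixes $a_N$, with $a_N^2=(b/q^2)^N$. Also
$$\sum_j\omega_jP(j)^2=\pi p\Big[\sum_na_n^2+\rho\Big(\sum_na_nb^{n/2}\Big)^2\Big].$$
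The minimum over $a_0,\dots,a_{N-1}$ is a Schur complement, hence a ratio of determinants. It equals
$$\pi p\,a_N^2\,\frac{1+\rho\sum_{n\le N}b^n}{1+\rho\sum_{n<N}b^n}=q^2\sigma_N^2 .$$

Next define
$$(\mathcal DQ)(j)=\mathbb E[Q(J)\mid J>j]-Q(j)=\sum_{i\ge1}qb^{i-1}\big(Q(j+i)-Q(j)\big).$$
Reveal the burst one packet at a time, and sum the variances of the martingale increments of $Q(J)$. This gives
$$\pi\operatorname{Var}Q(J)=\sum_j\omega_j(\mathcal DQ)(j)^2.$$
The operator $\mathcal D$ kills constants and lowers every positive degree by exactly one. So $q\mathcal D$ maps $\{Q\in\mathcal P_{N+1}:\mathbb EQ(J)=0\}$ onto $\mathcal P_N$. For (7),
$$q(\mathcal DQ)(j)=j+1+\frac bq-\mu=j+\frac1{p+q}.$$
The last two claims now follow from (C.1). ∎

Write $\sigma$ for $\sigma_N$ or $\sigma_H$, with $N=1$ in the second case. Put
$$\Theta=2\sigma^2(\alpha h)^{2N+1}e^{2\alpha dh}.$$
It suffices to prove two statements for small $h$. For fixed $\vartheta>1$, the system is not stabilizable when $\Theta\ge\vartheta$. For fixed $\vartheta<1$, it is stabilizable at the largest $d$ with $\Theta\le\vartheta$.

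### C.2 Necessity

Suppose that the system is stabilizable along a sequence $h\to0$ with $\Theta\ge\vartheta>1$. The actuator may vary with $h$. Eventually $d\ge1/h$.

We apply Lemma 1 with $\lambda=e^{\alpha h}$, and with $\beta$ chosen by (A.3) for $\Psi$ and $\delta=d^{-2}$. Then $\beta^d\to1$ and $\kappa-1\sim\alpha h$. In each application below, $\deg\Phi$ and $[\Phi]/\mathfrak m(\Psi)$ stay bounded. So $\eta\le C|\rho|^Ld^{\,C}\to0$. Since $\pi(1-\rho)=q$, inequality (A.4) becomes
$$2\alpha h\,e^{2\alpha dh}M(\Psi)^2\le(1+o(1))\,q^2[\Phi]^2. \tag{C.2}$$

*Actuators of order at most $N$.* Let $\chi_h$ be a monic polynomial of degree $N$ with $\chi_h(D_0)=0$. Suppose that, along a subsequence, one of its roots stays away from $1$. Then (A.2) gives $M(\chi_h)\ge\mathfrak m(\chi_h)h^{N-1}/C$, while $[\chi_h]\le C\mathfrak m(\chi_h)$. With $\Phi=\chi_h$, (C.2) gives $e^{2\alpha dh}h^{2N-1}\le C$. This contradicts $\Theta\ge\vartheta$. Hence $\chi_h\to(z-1)^N$.

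Fix a polynomial $\Lambda$ with $\Lambda(1)\ne0$, and take $\Phi=\Lambda\chi_h$. By (A.2),
$$M(z\Phi)\ge(1+o(1))\,|\Lambda(1)|\,(\alpha h)^N.$$
Write $\Lambda(z)(z-1)^N=\sum_j\varphi_jz^j$. Then (C.2) gives
$$\limsup\Theta\le q^2\sigma_N^2\,\frac{\sum_j|\varphi_j|^2/\omega_j}{|\Lambda(1)|^2}. \tag{C.3}$$

A finite sequence $\varphi$ has this form exactly when $\sum_j\varphi_jj^n=0$ for all $n<N$. In that case $\Lambda(1)=\sum_j\varphi_jP(j)$ for every $P\in\mathcal P_N$.

Let $P_*$ be the minimizer in (C.1). The infinite sequence $\varphi_j=\omega_jP_*(j)$ satisfies these moment conditions, and
$$\sum_j\varphi_jP_*(j)=\sum_j\varphi_j^2/\omega_j=q^2\sigma_N^2.$$
Truncate it, and restore the moment conditions by changing $\varphi_0,\dots,\varphi_{N-1}$. This is an invertible Vandermonde system, so the changes tend to zero as the truncation point grows. The right side of (C.3) can thus be made arbitrarily close to $1$, a contradiction.

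*Hold-input.* Take $\varphi_j=\omega_j\big(j+\frac1{p+q}\big)$ for $j\le n$, where $n\ge1$ is fixed. Put
$$\Sigma_n=\sum_{j\le n}\omega_j\Big(j+\frac1{p+q}\Big)^2.$$
Then $[\Phi]^2\to\Sigma_n$. The polynomial $\Psi$ of Lemma 1(b) has leading coefficient $\varphi_n$, and
$$\Psi(1)=0,\qquad \Psi'(1)=\sum_j\varphi_j\Big(j+\frac\lambda{\lambda-\rho}\Big)\to\Sigma_n .$$
By (A.2),
$$M(\Psi)\ge\kappa^{-n-1}|\Psi(\lambda)|=(1+o(1))\,\alpha h\,\Sigma_n.$$
So (C.2) gives $\limsup\Theta\le q^2\sigma_H^2/\Sigma_n$. This bound tends to $1$ as $n\to\infty$, again a contradiction.

### C.3 Sufficiency

As in Appendix B, assume that $(F,G)$ is controllable. Choose real coordinates in which $F=\operatorname{diag}(\alpha,F_0)$. Let $G_1\ne0$ be the first row of $G$, and let $G_0$ consist of the remaining rows.

*Step 1: the kernel.* We claim that the map
$$k\mapsto\Big(G_1k^{(N)},\ \int_0^\infty e^{-F_0t}G_0k\,dt\Big)$$
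has dense range in $L^2(0,\infty)\times\mathbb R^{\dim F_0}$. Here $k$ ranges over smooth functions with compact support in $(0,\infty)$.

Let $(\phi,\tilde\zeta)$ annihilate the range. Then, in the sense of distributions,
$$(-1)^N\phi^{(N)}(t)\,G_1+\tilde\zeta e^{-F_0t}G_0=0 .$$
So $\phi$ is an exponential polynomial. As $\phi\in L^2$, it decays together with all its derivatives. Hence $\tilde\zeta e^{-F_0t}G_0$ is a multiple of $G_1$ for all $t$, and it tends to zero.

The complex rows with these two properties form a subspace that is invariant under $F_0$. If this subspace were nonzero, it would contain a left eigenvector $\zeta_1$. Controllability gives $\zeta_1G_0\ne0$, so decay forces the eigenvalue into the open right half-plane. Assumption 2 excludes this. Thus $\tilde\zeta=0$. Then $\phi$ is a polynomial in $L^2$, so $\phi=0$, and the claim follows.

Approximate the point $(2\alpha^{N+1}e^{-\alpha t},\,0)$. By controllability, a small correction makes the second component exactly zero. Integration by parts gives
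$$\int_0^\infty e^{-\alpha t}G_1k\,dt=\alpha^{-N}\int_0^\infty e^{-\alpha t}G_1k^{(N)}dt,$$
which is close to $1$. After rescaling, $k$ can serve as the first column of $\mathcal K$ in (B.1). Moreover, for any prescribed $\epsilon>0$ we can arrange that
$$\|G_1k^{(N)}\|_{L^2}^2\le2\alpha^{2N+1}(1+\epsilon). \tag{C.4}$$
Choose $\epsilon$ with $\vartheta(1+\epsilon)<1$, and fix $\mathcal K$.

*Step 2: the loop gain.* Use hold-input, or the actuator (8) with the polynomial $Q$ of Lemma 4. Let $d$ be the largest integer with $\Theta\le\vartheta$. Then $\tau=dh\to\infty$, the number $X_0=e^{\alpha\tau}h^{N+1/2}$ is bounded, and (A.14) holds with bounded $X$. By Assumption 2,
$$T_i=h\,e^{\alpha\tau}\mathcal K(ih)\,Y_h,\qquad Y_h=h^{-1}V_h^{-1}e^{-\alpha\tau}e^{F\tau}B\ \to\ \begin{bmatrix}G_1\\0\end{bmatrix}.$$
For the orthogonal sequence in (A.11), Lemma 4 and the measurability of $\xi_t$ give
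$$\|G_1m\|^2\le(\pi+|\rho|^{d+1})\,\mathbb EQ(J)^2\,\|G_1\xi\|^2=(\sigma^2+o(1))\|G_1\xi\|^2 .$$
By Riemann sums,
$$h\,\big|G_1\nabla^Nk(\cdot\,h)\big|_2=h^{N+1/2}\big(\|G_1k^{(N)}\|_{L^2}+o(1)\big).$$

Put $n(\xi)=\|\xi\|+h^{-3/4}\|\nabla\xi\|$. For $W=\nabla^NT$, the last two terms in (A.13) are $O(h^{1/4})\,n(\xi)$. Replacing $Y_h$ by its limit in the term containing $m$ changes that term by $o(1)\|\xi\|$. Hence
$$\|G_1\mathcal L\xi\|\le\big(X_0\sigma\|G_1k^{(N)}\|_{L^2}+o(1)\big)\|G_1\xi\|+o(1)\,n(\xi).$$
The same estimate without the left factor $G_1$, together with (A.15) for $i=1$, gives
$$n(\mathcal L\xi)\le C\|G_1\xi\|+o(1)\,n(\xi).$$

By (C.4),
$$X_0^2\sigma^2\|G_1k^{(N)}\|_{L^2}^2\le\vartheta(1+\epsilon)<1.$$
So, for a small fixed $\epsilon'>0$ and all small $h$, $\mathcal L$ is a strict contraction in the norm $\|G_1\xi\|+\epsilon'n(\xi)$. Lemma 3 gives stabilizability.

Letting $\vartheta\to1$ proves (12) and (13). For $N=0$ the construction is zero-input, so (12) also holds for $\tau_Z$. ∎
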